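# THE LIMITS OF SMOOTHING BY CONDITIONING IN SAMPLE-PATH PRICING OF AN AMERICAN CALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to logarithms, the bias of the sample-path option-pricing method of Gürkan, Özge, and Robinson when their single dividend is replaced by $m$ dividends. The stock is lognormal and pays equal proportional dividends at equally spaced dates, in a fixed period that begins after time zero. We integrate out the first normal variable and maximize the average of $n$ replications over a box of exercise thresholds. For large $m$ and $n$ the resulting price has bias of order $\min\{m/n,n^{-1/2}\}$, up to a factor $\log^4 n$. Our main result is that some logarithm is necessary: if $m\ge n^{1/2+\varepsilon}$, the bias is at least a constant times $\sqrt{(\log n)/n}$. The lower bounds persist under any further conditioning that still simulates the price increments over a fixed subinterval of the dividend period.

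## 1 INTRODUCTION

This paper shows how far the smoothing device of Gürkan, Özge, and Robinson (1996) can be carried when the number of decision variables is large. In this section we recall that device and explain the obstacle that it meets.

Sample-path optimization (SPO) replaces an expectation $L_\infty$ by an average $L_n$ of $n$ replications, fixes the random numbers, and maximizes $L_n$. For an American call with one dividend, the decision variable is an exercise threshold and the natural $L_n$ is a step function. Gürkan *et al.* (1996) therefore compute a zero of the smoothed gradient estimator of Fu and Hu (1995). They justify this by a theorem on stochastic variational inequalities, which bounds the error of the solution by a constant times the uniform error of the estimator.

That estimator is the derivative of a conditional expectation: one integrates out the normal variable that generates the price at the dividend date. The same operation can be performed in closed form with any number $m$ of dividends. For fixed $m$, standard theory gives an error of order $n^{-1/2}$ in the optimal value (Shapiro 1991). We ask whether this rate survives when $m$ grows with $n$.

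We show that it survives until $m$ is roughly $\sqrt n$, and that for larger $m$ at most a power of $\log n$ is lost. We also show that this loss is real. It remains even if one integrates out the entire path except its increments over a fixed, arbitrarily short, part of the dividend period.

The reason is that the optimizer can fit the noise on many time scales at once. We perturb the optimal exercise boundary by the fine-scale part of $\rho B$, where $B$ is an auxiliary Brownian motion. Each of about $\log n$ scales then adds a multiple of $\rho n^{-1/2}$ to the bias, provided that the time at which a simulated path comes closest to the boundary remains well spread out. Gaussian hypercontractivity guarantees this when $\rho$ is of order $(\log n)^{-1/2}$.

Five numbered sections follow. Section 2 describes the model, states the theorems, and compares them with earlier work. Sections 3 and 4 prove the upper and lower bounds. Section 5 applies them to confidence intervals, and Section 6 says what remains open.

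## 2 EXERCISE THRESHOLDS AND SIMULATION

In this section we define the pricing problem and its sample-path approximations, and then state the results.

Normalize the exercise price to 1. Fix times $0<a<T$, an interest rate $r\ge0$, a dividend rate $q>0$, and a volatility $\sigma>0$. Put $h=(T-a)/m$ and $t_j=a+(j-1)h$, so that $t_{m+1}=T$. The stock pays the fraction $1-e^{-qh}$ of its price immediately after each of $t_1,\dots,t_m$. As usual, exercise need be considered only at $t_1,\dots,t_{m+1}$.

Let $Y$ be normal with a fixed mean, variance $\sigma^2a$, and density $p$. Let $Z$ be an independent Brownian motion on $[a,T]$ with $Z(a)=0$, drift $\mu=r-q-\sigma^2/2$, and variance parameter $\sigma^2$. Write $X(t)=Y+Z(t)$ and $Z_j=Z(t_j)$. The logarithm of the price at $t_j$ is $X_j=Y+Z_j$, and the discounted returns are
$$G_j=e^{-rt_j}(e^{X_j}-1)\quad(j\le m),\qquad G_{m+1}=e^{-rT}(e^{X_{m+1}}-1)_+ .$$

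For $s\in\mathbb R^m$ let $\tau(s)$ be the first $j\le m$ with $X_j>s_j$, or $m+1$ if there is none. Set $J(s)=G_{\tau(s)}$ and $L_\infty(s)=EJ(s)$. We optimize over the box $\mathcal S=[0,\bar s]^m$. Here $\bar s$ is any fixed number with $e^{\bar s}\ge\gamma/(\gamma-1)$, where $\gamma>1$ solves $\mu\gamma+\sigma^2\gamma^2/2=r$. Lemma 1 shows that $\mathcal S$ contains an optimal exercise rule $b$. Thus the option value is $V=L_\infty(b)$, and the *regret* of $s$ is $R(s)=V-L_\infty(s)$.

The smoothed return is $\tilde J(s)=E[J(s)\mid Z]$. If $\theta_j(s)=\min_{i\le j}(s_i-Z_i)$, then $\tau(s)>j$ exactly when $Y\le\theta_j(s)$. Regarding $G_j$ as a function of the value $y$ of $Y$, we have
$$\tilde J(s)=EG_1+\sum_{j=1}^m\int_{-\infty}^{\theta_j(s)}(G_{j+1}-G_j)(y)\,p(y)\,dy. \tag{1}$$
For $m=1$ this gives
$$\frac{d\tilde J}{ds}=p(s)\left[e^{-rT}(e^{s+Z(T)}-1)_+-e^{-ra}(e^s-1)\right].$$
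This is estimator (5) of Gürkan *et al.* (1996) in logarithmic coordinates, with a proportional dividend in place of their cash dividend. For $m>1$ the function $\tilde J$ is continuous but only piecewise smooth, so their convergence theorem does not apply directly.

Let $L_n$ be the average of $n$ independent copies of $\tilde J$. Let $s_n^*$ be a measurable maximizer of $L_n$ over $\mathcal S$, and put $V_n=L_n(s_n^*)$. The letters $c$ and $C$ denote positive constants that may depend on the fixed data, but not on $m$ or $n$.

**Theorem 1** *For all $m\ge1$ and $n\ge3$, the bias $EV_n-V$ and the expected regret $ER(s_n^*)$ are nonnegative and at most*
$$C(\log n)^4\min\{m/n,\ n^{-1/2}\}.$$

The lower bound applies to a larger family of estimators.

**Definition 1** Let $a\le a'<a''\le T$, and let $\mathcal G$ be generated by $Z(t)-Z(a')$ for $a'\le t\le a''$. A family of integrable random variables $\hat J(s)$ *retains* $[a',a'']$ if $E[\hat J(s)\mid\mathcal G]=E[J(s)\mid\mathcal G]$ for each $s\in\mathcal S$.

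Every estimator $E[J(s)\mid\mathcal H]$ with $\mathcal H\supset\mathcal G$ has this property, and $\tilde J$ is one of them. Write $\hat V_n$ for the supremum over $\mathcal S$, assumed measurable, of the average of $n$ independent copies of $\hat J$.

**Theorem 2** *Fix $a\le a'<a''\le T$. There is a constant $c>0$ such that the following hold for every estimator that retains $[a',a'']$.*

*a. For all sufficiently large $m$ and $n$,*
$$E\hat V_n-V\ge c\min\{m/n,\ n^{-1/2}\}.$$

*b. Let $0<\varepsilon\le1/10$. For all $n\ge n_0(\varepsilon)$ and all $m\ge n^{1/2+\varepsilon}$,*
$$E\hat V_n-V\ge c\,\varepsilon\sqrt{\frac{\log n}{n}} .$$

*The constants and the required sizes of $m$ and $n$ may depend on $a'$ and $a''$, but not on the estimator.*

We now compare these theorems with related work. García (2003) studied the consistency and biases of prices obtained from parametric exercise rules. Belomestny (2011) obtained regret rates for simulation-based optimization of stopping regions, together with a minimax lower bound for a two-date problem. His number of dates is fixed, and he assumes entropy and margin conditions. We use the same general scheme for the bound $m/n$, but we prove the required conditions with constants independent of $m$.

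Bayer *et al.* (2021) smooth the objective by randomizing the exercise decision. Their bounds either assume an entropy exponent strictly less than 2 or grow with the number of dates. Our entropy estimate has, up to logarithms, the excluded exponent 2. To our knowledge, neither a bound for conditional smoothing that is uniform in $m$ nor the loss in Theorem 2b has appeared before.

Kuelbs and Zinn (2015) used a random initial level to bracket the events that a process stays on one side of a curve, and $Y$ plays that role here. Logarithmic losses produced by many scales are known in other borderline problems, notably from Dudley (1982) and Ajtai, Komlós, and Tusnády (1984). The choice of amplitude $(\log n)^{-1/2}$ on each scale comes from that literature. The additional difficulty here is that moving the boundary changes the dates at which the sample is sensitive to it.

## 3 THE UPPER BOUND

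In this section we first relate regret to variance, and then bound the oscillation of $\tilde J$. We write $\ell=\log n$ and $\|Z\|=\max_t|Z(t)|$, and we use $P_n$ and $P$ for sample and true means. On $\mathcal S$ we have $0\le\tilde J\le H:=Ce^{\|Z\|}$, and $H$ has moments of all orders.

Direct calculation gives $G_{j+1}-G_j=D_j+e^{X_j}\eta_j$, where
$$\eta_j=e^{-rt_j}\big(e^{-rh+Z_{j+1}-Z_j}-e^{-qh}\big),$$
$$D_j=e^{-rt_j}(1-e^{-rh})-e^{-rt_j}(1-e^{-qh})e^{X_j}+1_{\{j=m\}}e^{-rT}(1-e^{X_{m+1}})_+ .$$
The variable $\eta_j$ is independent of the path up to $t_j$, with mean zero and variance at most $Ch$. Hence stopping times $\tau\le\tau'$ satisfy
$$E(G_{\tau'}-G_\tau)=E\sum_{\tau\le j<\tau'}D_j. \tag{2}$$

Let $A_j$ be the sum of the absolute values of the three terms of $D_j$. Put $h_j=h$ for $j<m$ and $h_m=1$, so that $\sum h_j\le C$. Then $A_j\ge che^{X_j}$ always, and $A_j\le Ch_j$ when $X_j\le\bar s$. Finally, let $D_j^z$ be $D_j$ computed for the shifted process $X+z$.

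**Lemma 1** *There is $b\in\mathcal S$, with $b_1\ge\dots\ge b_m>0$, whose rule is optimal among all stopping times from every date and every state. For fixed $t^\circ<T$ we have $b_j\ge c$ whenever $t_j\le t^\circ$. If $s\in\mathcal S$ and $b-w\le s\le b$ with $0\le w\le1$, then $R(s)\le Cw^2$.*

*Proof.* Put $U_{m+1}(x)=(e^x-1)_+$, and define recursively
$$U_j^\circ(x)=e^{-rh}EU_{j+1}(x+Z_2),\qquad U_j(x)=\max\{e^x-1,U_j^\circ(x)\}.$$
By induction, as a function of $e^x$ the continuation value $U_j^\circ$ is positive, nondecreasing, and $e^{-qh}$-Lipschitz. So $e^x-1-U_j^\circ(x)$ is strictly increasing and has a unique zero $b_j>0$. Dynamic programming gives optimality. Since $U_m\ge U_{m+1}$, induction gives $U_j\ge U_{j+1}$ and $b_j\ge b_{j+1}$.

A multiple of $e^{\gamma x}$ dominates $(e^x-1)_+$, with equality at $e^x=\gamma/(\gamma-1)$. It also dominates $U_j^\circ$, because $e^{-rt+\gamma X(t)}$ is a martingale. Thus $b_j\le\bar s$. Moreover $e^{b_j}-1\ge U_j^\circ(0)$, which is at least the value of an at-the-money European call with maturity $T-t_j$. This proves the second assertion.

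For the last assertion let $\tau=\tau(s)$, so that $\tau\le\tau(b)$. For the process $X+w$ it is optimal to stop at once at $\tau$. Therefore $E\sum_{\tau\le j<\tau(b)}D_j^w\le0$, and (2) gives
$$R(s)\le E\sum_{\tau\le j<\tau(b)}(D_j-D_j^w)\le Cw\sum_jh_jP\{\theta_j(s)<Y\le\theta_j(b)\}\le Cw^2.\qquad\blacksquare$$

**Lemma 2** *Let $s\in\mathcal S$, $R=R(s)$, and $\kappa=\max_j|Z_{j+1}-Z_j|$. Then*
$$E(\tilde J(s)-\tilde J(b))^2\le CR\log(e+1/R), \tag{3}$$
$$|\tilde J(s)-\tilde J(b)|\le Ce^\kappa\min\{1,\ e^{Cm}\sqrt R\}. \tag{4}$$

*Proof.* Let $I_j$ be the interval, open on the left and closed on the right, between $\theta_j(s)$ and $\theta_j(b)$. Its length is at most $\bar s$. The event $Y\in I_j$ says that exactly one of the two rules continues past $t_j$, and it implies $X_j\le\bar s$. We claim that for $0<z\le\bar s$,
$$E\sum_jA_j1\{Y\in I_j,\ |Y-\theta_j(b)|>z\}\le C\min\{1,R/z\}. \tag{5}$$

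The bound $C$ is immediate. For the other bound, comparison of the three terms of $D_j$ shows that
$$D_j-e^{-z/2}D_j^z\ge czA_j,\qquad e^{z/2}D_j^{-z}-D_j\ge czA_j .$$
Write $\tau=\tau(s)$ and $\tau^\pm=\tau(b\pm z)$. The time $\tau^-$ is optimal for $X+z$, so comparing it with $\tau\wedge\tau^-$ gives $E\sum_{\tau\le j<\tau^-}D_j^z\ge0$. Comparing $\tau$ with $\tau\vee\tau^-$ in the original problem then gives
$$R\ge E\sum_{\tau\le j<\tau^-}D_j\ge cz\,E\sum_{\tau\le j<\tau^-}A_j .$$
Similarly $\tau^+$ is optimal for $X-z$, so $E\sum_{\tau^+\le j<\tau}D_j^{-z}\le0$, and
$$R\ge-E\sum_{\tau^+\le j<\tau}D_j\ge cz\,E\sum_{\tau^+\le j<\tau}A_j .$$
These two ranges of $j$ include every index counted in (5), which proves the claim.

By (1),
$$\tilde J(s)-\tilde J(b)=\sum_j\pm\int_{I_j}D_j\,p\,dy+\sum_j\pm\eta_j\int_{I_j}e^{y+Z_j}p\,dy .$$
The $j$th sign and the interval $I_j$ depend only on $Z_1,\dots,Z_j$, so the terms of the second sum are orthogonal. Applying the Cauchy–Schwarz inequality to the first sum, we bound the left side of (3) by
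$$CE\sum_j\Big[h_j^{-1}\Big(\int_{I_j}A_jp\,dy\Big)^2+h\Big(\int_{I_j}e^{y+Z_j}p\,dy\Big)^2\Big].$$
If $0\le\phi\le M$ on an interval with endpoint $\theta$, then $(\int\phi)^2\le2M\int\phi(y)|y-\theta|\,dy$. The last display is therefore at most $CE\sum_jA_j|Y-\theta_j(b)|1\{Y\in I_j\}$. Integrating (5) over $z$ proves (3).

If $\tau(s)\ne\tau(b)$, then $Y\le\bar s$ and both returns lie in $[0,e^{\bar s+\kappa}]$. Given $Z$, this event has probability at most $Cm\|s-b\|_\infty$. Thus (4) follows once we show that $\|s-b\|_\infty\le e^{Cm}\sqrt R$.

For $i\ge2$, consider the event that $|Z_k|\le1$ for all $k<i$ and $\bar s+1\le Z_i\le\bar s+2$. It has probability at least $e^{-Cm}$. For $i=1$ use the sure event. On this event $I_i$ has length $|s_i-b_i|$ and lies in a fixed bounded set, and $A_i\ge ch$ when $Y\in I_i$. Taking $z=|s_i-b_i|/2$ in (5) gives the required bound. ∎

For $0<\delta\le1$, divide time into half-open blocks of length $\delta^2$, starting at $a$. Call $s,s'\in\mathcal S$ *$\delta$-close* if their minima over each block that contains a dividend date differ by at most $\delta$. This holds in particular when $\|s-s'\|_\infty\le\delta$.

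**Lemma 3** *For each $s\in\mathcal S$, the supremum of $|\tilde J(s')-\tilde J(s)|$ over all $s'$ that are $\delta$-close to $s$ has $L^3$ norm at most $C\delta\log^{5/2}(e/\delta)$.*

*Proof.* Put $\ell_\delta=\log(e/\delta)$ and
$$\Lambda=1+\sup_{t,t'}\frac{|Z(t)-Z(t')|}{\sqrt{|t-t'|}+\delta},\qquad \nu=3\Lambda\delta .$$
A Gaussian union bound, over pairs of block endpoints and over the oscillations within blocks, gives $\|\Lambda\|_k\le C_k\sqrt{\ell_\delta}$ for every $k$.

Let $t(y)$ and $t'(y)$ be the exercise times under $s$ and $s'$ when $Y=y$. Both are nonincreasing in $y$. If $y+Z_j>s_j'$, then some date $t_i$ in the same block has $s_i\le s_j'+\delta$, and hence $y+\nu+Z_i>s_i$. This and the symmetric argument give
$$t(y+\nu)-\delta^2\le t'(y)\le t(y-\nu)+\delta^2 .$$
Put $\Gamma(y)=t(y-\nu)-t(y+\nu)$. Since the thresholds are nonnegative, the return at an exercise time $t$ is $e^{-rt}(e^{X(t)}-1)_+$. So the two returns differ by at most $Ce^{y+\|Z\|}\Lambda(\sqrt{\Gamma(y)}+\delta)$.

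For $\delta^2\le v\le T$, let $N_v$ be the number of intervals $B_k=[a+kv,a+(k+1)v)$ that meet the range of $t(\cdot)$. If $\Gamma(y)\ge v$, then $y$ lies within $\nu$ of one of the $N_v-1$ points where $t(\cdot)$ changes interval. Hence $\{\Gamma\ge v\}$ has length at most $2\nu N_v$. As $e^yp(y)$ is bounded and integrable, the supremum in the lemma is at most
$$Ce^{\|Z\|}\Lambda\Big(\delta+\nu\int_{\delta^2\le v\le T}N_v\,v^{-1/2}\,dv\Big).$$
By the inequalities of Hölder and Minkowski, it now suffices to prove
$$\|N_v\|_6\le C\sqrt{\ell_\delta/v}. \tag{6}$$

A dividend date $t_j$ is in the range of $t(\cdot)$ only if $Z_j-s_j$ exceeds all its predecessors. For $k\ge1$, let $M_k$ be the maximum of $Z_j-s_j$ over the dividend dates before $a+kv$. For those $k\ge1$ such that $B_{k+1}$ contains a dividend date, put
$$\chi_k=\max_{j\le m,\ t_j\in B_{k+1}}(Z_j-s_j)-M_k .$$
With $\omega=2\sqrt{\ell_\delta}$, let $\xi_k=1\{\chi_k>0\}$ and $\xi_k'=1\{\chi_k>\sigma\sqrt v/\omega\}$. Then $N_v\le3+\sum\xi_k$.

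Let $\mathcal F_k$ be generated by $Z$ up to time $a+kv$. Given $\mathcal F_k$ and the increments after $a+(k+1)v$, the variable $\chi_k$ is normal with variance $\sigma^2v$. The standard normal tail $\bar\Phi$ has hazard rate at most $x_++1$, so $\bar\Phi(x)\le e^3\bar\Phi(x+1/\omega)$ for $x\le\omega$. For $x>\omega$ we have $\bar\Phi(x)\le e^{-\omega^2/2}\le v$. Consequently
$$E[\xi_k\mid\mathcal F_k]\le e^3E[\xi_k'\mid\mathcal F_k]+v .$$
With $c_0=1/(4e^3)$ we have $\exp(c_0\xi_k-\xi_k')\le1+2c_0\xi_k-\xi_k'/2$, and the right side has conditional mean at most $1+v$.

Now restrict $k$ to one parity. Since $\chi_k$ is $\mathcal F_{k+2}$-measurable, iteration gives $E\exp\sum(c_0\xi_k-\xi_k')\le e^T$. Also $\xi_k'=1$ forces $M_{k+2}-M_k>\sigma\sqrt v/\omega$, while $-\bar s\le M_k\le\|Z\|$. Thus $\sum\xi_k'\le\omega(\bar s+\|Z\|)/(\sigma\sqrt v)$. These two estimates, for both parities, prove (6). ∎

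*Proof of Theorem 1.* Nonnegativity follows from $V_n\ge L_n(b)$ and the optimality of $b$. Put
$$\Omega=\sup_{s\in\mathcal S}\,[L_n(s)-L_n(b)+R(s)/2].$$
Then $EV_n-V+ER(s_n^*)/2\le E\Omega$, so it suffices to bound $E\Omega$.

For $0\le k\le k_n=\lceil\log_2n\rceil$, partition $\mathcal S$ into cells according to the integer parts of $2^k\min s_j$, the minima being taken over blocks of length $4^{-k}$. These partitions are nested. The $k$th has at most $\exp(C\ell\min\{m,4^k\})$ cells, and the points of each cell are $2^{-k}$-close. For a cell $Q$ of the last partition let $J_Q=\sup_Q\tilde J$. By Lemma 3,
$$\|J_Q-\tilde J(s)\|_2\le C\ell^{5/2}/n\qquad(s\in Q). \tag{7}$$

We use the bracketing inequality of van der Vaart and Wellner (1996, Theorem 2.14.2). If a class has envelope $H$ and can be covered by $N(x)$ brackets of $L^2$ size $x$, then
$$E\sup_f|(P_n-P)f|\le Cn^{-1/2}\int_0^{\|H\|_2}\sqrt{1+\log N(x)}\,dx .$$
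By Lemma 3, the $k$th partition covers the finite class $\{J_Q\}$ by brackets of size $C2^{-k}\ell^{5/2}$. Below the last of these sizes we use the cardinality of the class. The integral is thus at most $C\sum_{k\le k_n}2^{-k}\ell^{5/2}\,2^k\sqrt\ell\le C\ell^4$. Together with (7), this gives
$$E\Omega\le E\sup_s(L_n-L_\infty)(s)\le C\ell^4n^{-1/2}.$$

It remains to treat $m\le\sqrt n$. For a large constant $C_1$, the event $\mathcal E=\{\kappa\le C_1\sqrt{\ell/m}\}$ has probability at least $1-n^{-4}$. Let $f_Q=(J_Q-\tilde J(b))1_{\mathcal E}$ and $R_Q=\sup_QR$. Since $E[H;\mathcal E^c]\le Cn^{-2}$,
$$E\Omega\le E\max_Q(P_nf_Q+R_Q/2)+Cn^{-2}.$$
By (3) and (7),
$$Pf_Q\le-R_Q+C\ell^{5/2}/n,\qquad Pf_Q^2\le C\ell(R_Q+1/n).$$
Fix a sufficiently small $c>0$. By (4), $|f_Q|\le B_Q$, where $B_Q=C$ if $m\ge c\ell$ and $B_Q=Cn^{1/4}\sqrt{R_Q}$ otherwise.

Put $x=C_2m\ell/n$ with $C_2$ large. Bernstein's inequality and a union bound show that, with probability at least $1-n^{-2}$, every $Q$ satisfies
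$$(P_n-P)f_Q\le\sqrt{2xPf_Q^2}+B_Qx\le R_Q/2+C\ell x .$$
In the case $m<c\ell$ we have used $n^{1/2}x\le C$. On the exceptional event the maximum above is at most $Cn^{1/4}$. Hence $E\Omega\le C\ell^{5/2}m/n$. ∎

## 4 THE LOWER BOUND

In this section we reduce Theorem 2 to a lower bound for a Gaussian process. We then study perturbations of the boundary on a single time scale, and finally combine the scales.

Put $t^\circ=(a'+a'')/2$ and $\lambda=t^\circ-a'$. Write $Z'(t)=Z(t)-Z(a')$ and $J^{\mathcal G}(s)=E[J(s)\mid\mathcal G]$. Fix $w\in[1/n,w_0]$, where $w_0\le1/2$ is a small constant. For a real function $u$ on $[a',t^\circ]$, define
$$s_j^u=b_j-w+u(t_j)\quad\text{if }t_j\in[a',t^\circ],\qquad s_j^u=b_j\quad\text{otherwise}.$$
By Lemma 1, if $\|u\|_\infty\le w$ then $s^u\in\mathcal S$ and $R(s^u)\le Cw^2$. For arbitrary $u$ and $u'$, define the pseudometric $d$ by
$$d(u,u')^2=\operatorname{Var}\big(J^{\mathcal G}(s^u)-J^{\mathcal G}(s^{u'})\big).$$

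The first lemma uses the smooth-maximum method of Gaussian approximation; compare Chernozhukov, Chetverikov, and Kato (2014).

**Lemma 4** *Let $\mathcal T$ be a finite set of functions bounded by $w$. Let $(\mathbb G_u)_{u\in\mathcal T}$ be a centered Gaussian vector with the covariance of $(J^{\mathcal G}(s^u)-J^{\mathcal G}(b))_{u\in\mathcal T}$. Then*
$$\sqrt n\,(E\hat V_n-V)\ge E\max_{u}\mathbb G_u-C\sqrt n\,w^2-Cw\,\ell^{5/2}(\log|\mathcal T|)^{2/3}n^{-1/6}. \tag{8}$$

*Proof.* Let $\zeta$ be the centered version of the vector in the statement, and $\Sigma$ its covariance. Let $S=n^{-1/2}\sum_i\zeta^i$ for independent copies $\zeta^i$. By Jensen's inequality, conditionally on $\mathcal G$ in each replication, the left side of (8) is at least $E\max_uS_u-C\sqrt nw^2$. Since $\mathcal G\subset\sigma(Z)$, Lemma 3 with $\delta=2w$ gives
$$M:=(E\|\zeta\|_\infty^3)^{1/3}\le Cw\ell^{5/2}.$$

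The function $F_\beta(x)=\beta^{-1}\log\sum_ue^{\beta x_u}$ exceeds $\max x_u$ by an amount in $[0,\beta^{-1}\log|\mathcal T|]$. The absolute values of its third partial derivatives sum to at most $6\beta^2$. Take $\mathbb G$ independent of $S$, and put $S(t)=\sqrt t\,S+\sqrt{1-t}\,\mathbb G$. Gaussian integration by parts gives
$$\frac d{dt}EF_\beta(S(t))=\sum_{i=1}^n\left[\frac{E\langle\nabla F_\beta(S(t)),\zeta^i\rangle}{2\sqrt{tn}}-\frac{E\langle\nabla^2F_\beta(S(t)),\Sigma\rangle}{2n}\right].$$
Expand the $i$th summand about $S(t)-\sqrt{t/n}\,\zeta^i$, which is independent of $\zeta^i$. The gradient term has mean zero, and the two Hessian terms cancel. The entries of $\Sigma$ are bounded by $M^2$, so the remainder is at most $C\beta^2M^3n^{-3/2}$. Thus
$$|E\max S_u-E\max\mathbb G_u|\le\beta^{-1}\log|\mathcal T|+C\beta^2M^3n^{-1/2}.$$
Optimizing over $\beta$ proves (8). ∎

Now let $N$ be a multiple of 4 such that $\Delta=\lambda/N$ lies in $[2h,1]$, and put $\delta=\sqrt\Delta$. Divide $[a',t^\circ]$ into $N$ equal blocks. Let $\phi_k$ be the symmetric tent function of height 1 on the $k$th block.

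**Lemma 5** *There are a set $\mathcal U$ of at least $N/4$ blocks and disjoint closed convex sets $E_k\subset C[a',t^\circ]$, $k\in\mathcal U$, with the following properties.*

*a. Let $W$ be a Brownian motion with drift $\mu$ and variance parameter in $[\sigma^2,2\sigma^2]$. Then $P\{W-u\in E_k\}\ge c/N$ for every continuous $u$ with $\|u\|_\infty\le\delta/2$.*

*b. Put $\psi_k(u)=P\{Z'-u\in E_k\}$. Suppose $u$ is continuous and vanishes at $a'$ and $t^\circ$, and $u'=u+\sum_kz_k\phi_k$ with all $|z_k|\le\delta/4$. Then*
$$d(u,u')^2\ge c\sum_{k\in\mathcal U}z_k^2\,\psi_k(u).$$

*Proof.* Put $K=16(\bar s+2)/\lambda$. Call a dividend date $t_j$ *good* if $b_i\ge b_j-K|t_i-t_j|$ for all $i\le m$, and *bad* otherwise. For $i<j$ this inequality is automatic.

The sequence $\min_{i\ge j}(b_i+Kt_i)$ does not change from $j$ to $j+1$ if $t_j$ is bad, and it rises by at most $Kh$ if $t_j$ is good. Its total rise is at least $Kh(m-1)-\bar s$. So there are at most $\bar s/(Kh)<\lambda/(16h)$ bad dates.

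The middle half of $[a',t^\circ]$ consists of $N/2$ blocks, and the middle half of each block contains at least $\Delta/(4h)$ dates. Hence at least $N/4$ of these blocks have a good date in their middle half. They form $\mathcal U$. For $k\in\mathcal U$ choose such a date $t_j$, and let $E_k$ consist of the continuous functions $x$ satisfying
$$\begin{aligned}x(t)-x(t_j)+K|t-t_j|&\le-\delta&&\text{if }|t-t_j|\ge\Delta/8,\\ |x(t)-x(t_j)|&\le7+K\lambda&&\text{for all }t.\end{aligned} \tag{9}$$
These sets are closed and convex. They are disjoint because the chosen dates are at least $\Delta/2$ apart.

For part a, consider $W(t_j\pm v)-W(t_j)+Kv$. These are two independent Brownian motions with bounded drifts, which we extend to $0\le v\le\lambda$. It suffices that each stay in $[-6,6]$ throughout, and below $-2\delta$ for $v\ge\Delta/8$. On that event the Girsanov density is bounded below, so we may remove the drift.

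With probability at least $c$, the driftless motion stays in $[-5\delta,\delta]$ until time $\Delta/8$ and is then in $[-4\delta,-3\delta]$. With probability at least $\delta/5$ it next reaches $-5$ before $-2\delta$. With probability at least $c$ it then stays in $[-6,-4]$ for time $\lambda$. The two motions therefore both succeed with probability at least $c\delta^2$, which proves part a.

For part b, let $\theta(u)$ be the minimum of $s_i^u-Z'(t_i)$ over the dates in $[a',t^\circ]$. Suppose that $x=Z'-u\in E_k$. The terms of the minimum are $b_i-w-x(t_i)$. By (9) and the goodness of $t_j$, each term with $|t_i-t_j|\ge\Delta/8$ exceeds the $j$th by at least $\delta$. Replacing $u$ by $u'$ changes every term by at most $\delta/4$. So both minima are attained within $\Delta/8$ of $t_j$, where $\phi_k\ge1/4$ and the other tents vanish. It follows that
$$|z_k|/4\le|\theta(u')-\theta(u)|\le1. \tag{10}$$
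Applying (9) at $a'$ and $t^\circ$ shows that $\theta(u)$ and $\theta(u)+Z'(t^\circ)$ are at most $-2$, and its second line bounds them below. Thus, for all $y$ between $\theta(u)$ and $\theta(u')$, both $y$ and $y+Z'(t^\circ)$ lie in a fixed interval $[-C_0,-1]$.

Let $\mathcal G^\circ$ be generated by $Z'$ on $[a',t^\circ]$. Up to a $\mathcal G^\circ$-measurable term, $J^{\mathcal G}(s^u)$ equals
$$\int_{-\infty}^{\theta(u)}F(y+Z'(t^\circ))\,p'(y)\,dy. \tag{11}$$
Here $p'$ is the subprobability density of $X(a')$ on the event of no exercise before $a'$. The quantity $F(x)$ is the expected return from following $b$ after $t^\circ$, given $X(t^\circ)=x$ and the increments on $[t^\circ,a'']$. The random function $F$ is independent of $\mathcal G^\circ$.

We need three facts on $[-C_0,-1]$.

1. We have $p'\ge c$, because a path that is negative on $[a,a']$ is not exercised.
2. We have $EF(x)\ge c_*>0$, because following $b$ is at least as good as waiting until $T$.
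3. With probability at least $c$, we have $F(x)\le c_*/2$ for all these $x$ simultaneously.

For the third fact, require that $Z(t)-Z(t^\circ)$ stay below 1 on $[t^\circ,a'']$ and end below $\log(c_*/2)$. No early exercise then occurs by $a''$. The supermartingale $e^{-rt+X(t)}$ dominates the return, so $F(x)\le c_*/2$.

By these facts, the difference of the integrals (11) for $u$ and $u'$ has conditional variance at least $c(\theta(u)-\theta(u'))^2$, given $\mathcal G^\circ$. Use (10), and sum over the disjoint $\mathcal G^\circ$-events $\{Z'-u\in E_k\}$. ∎

**Lemma 6** *Let $u=\bar u+\sum_k\epsilon_k\alpha_k\phi_k$ be a random continuous function vanishing at $a'$ and $t^\circ$. Here the $\epsilon_k$ are independent fair signs, independent of $(\bar u,(\alpha_k))$. Fix $c_1>0$ and $0<\alpha\le\delta/16$. Call $k\in\mathcal U$ active if $\alpha\le\alpha_k\le2\alpha$ and $\psi_k(u)\ge c_1/N$.*

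*Suppose each $k\in\mathcal U$ is active with probability at least $c_1$. Then there is $c_2>0$, depending only on $c_1$ and the fixed data, such that for large $N$ every set $\mathcal N$ of at most $2^{c_2N}$ functions satisfies*
$$P\{d(u,\mathcal N)>c_2\alpha\}\ge c_1/4 .$$

*Proof.* Call a realization *rich* if it has at least $c_1N/8$ active indices. This has probability at least $c_1/2$.

Condition on everything except the signs $\epsilon_k$ with $\alpha\le\alpha_k\le2\alpha$, and fix a rich realization $u$. By Hoeffding's inequality, all but a fraction $e^{-c_1N/64}$ of the realizations $u'$ reverse at least a quarter of its active signs. For these, Lemma 5b gives $d(u,u')>2c_2\alpha$ if $c_2$ is small.

Thus a ball of radius $c_2\alpha$ that contains a rich realization has conditional probability at most $e^{-c_1N/64}$. The probability that $u$ is rich and within $c_2\alpha$ of $\mathcal N$ is therefore at most $2^{c_2N}e^{-c_1N/64}$. This is below $c_1/4$ when $c_2$ is small and $N$ is large. ∎

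To finish we need three published results.

- *Majorizing measures* (Talagrand 2014, Theorem 2.4.1). For a centered Gaussian vector $(\mathbb G_u)_{u\in\mathcal T}$ with canonical pseudometric $d$, there are sets $\mathcal N_i\subset\mathcal T$ with $|\mathcal N_i|\le2^{2^i}$ such that, with a universal constant,
$$\sum_{i\ge0}2^{i/2}d(u,\mathcal N_i)\le C\,E\max_{\mathcal T}\mathbb G\qquad\text{for every }u\in\mathcal T. \tag{12}$$
- *Hypercontractivity* (Nelson 1973). If $(B_1,B_2)$ is a planar Brownian motion whose coordinates have correlation $\varrho$, then $\|E[f(B_1)\mid B_2]\|_2\le\|f(B_1)\|_{1+\varrho^2}$.
- *Log-concavity* (Borell 1974). The Gaussian measure of a translate of a closed convex set is a log-concave function of the translation. In particular, each $\psi_k$ is log-concave.

*Proof of Theorem 2a.* Let $N$ be the largest multiple of 4 not exceeding $\min\{\lambda/(2h),\sqrt n\}$. Put $w=\alpha=c_3\sqrt{N/n}$ with $c_3$ small, so that $\alpha\le\delta/16$. Let $u=\alpha\sum_k\epsilon_k\phi_k$, and let $\mathcal T$ consist of its $2^N$ values.

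By Lemma 5a, every $k\in\mathcal U$ is active for a suitable $c_1$. Lemma 6 and the term $i=\lfloor\log_2(c_2N)\rfloor$ of (12) give $E\max\mathbb G\ge c\alpha\sqrt N$, with $c$ independent of $c_3$. The two error terms in (8) total at most
$$C\big(c_3+\ell^{5/2}(N/n)^{1/6}\big)\,\alpha\sqrt N .$$
For small $c_3$ and large $n$ this is at most half the main term. Hence $E\hat V_n-V\ge cN/n$. ∎

*Proof of Theorem 2b.* Let $B$ be a driftless Brownian motion on $[a',t^\circ]$, starting at zero, with variance parameter $\sigma^2$ and independent of $Z$. Put $\rho=(200\ell)^{-1/2}$. Let $N_0$ be the least power of 2 that is at least $\sqrt n$. Let $u^c$ be the piecewise linear interpolant of $\rho B$ on $N_0$ equal blocks, and set
$$u=\rho B-u^c .$$

Let $N$ be a power of 2 with $N_0\le N\le n^{1/2+\varepsilon/2}$. For large $n$ there are at least $c\varepsilon\ell$ such values, and each satisfies $\Delta\ge2h$ because $m\ge n^{1/2+\varepsilon}$. Lévy's construction of Brownian motion gives
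$$u=\bar u+\alpha\sum_kg_k\phi_k,\qquad\alpha=\alpha(N)=\rho\sigma\delta/2,$$
where the $g_k$ are independent standard normal variables, independent of $\bar u$. For large $n$ we have $\alpha\le\delta/16$.

We now verify the hypothesis of Lemma 6. For $k\in\mathcal U$ let $\pi=E\psi_k(\rho B)=P\{Z'-\rho B\in E_k\}$. The process $Z'-\rho B$ is itself a Brownian motion, so Lemma 5a gives $\pi\ge c/N\ge1/n$. Its correlation with $-B$ is at most $\rho$. Hypercontractivity therefore gives
$$E\psi_k(\rho B)^2\le\pi^{2/(1+\rho^2)}\le\pi^2n^{2\rho^2}=e^{1/100}\pi^2 .$$
By Chebyshev's inequality, $\psi_k(\rho B)\ge\pi/2$ with probability at least $0.95$.

The functions $u$ and $u^c$ are independent, and $u^c$ has a symmetric law. So $u+u^c$ and $u-u^c$ both have the law of $\rho B$. By log-concavity, with probability at least $0.9$,
$$\psi_k(u)\ge\sqrt{\psi_k(u+u^c)\,\psi_k(u-u^c)}\ge\pi/2 .$$
Since $P\{1\le|g_k|\le2\}>1/4$, each $k\in\mathcal U$ is active with probability at least $0.15$, for a suitable $c_1$. Lemma 6 thus applies at every one of our scales, with the same constants.

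Next we pass to a finite set. Take $w=C_3n^{-1/4}$. Let $\mathcal T$ consist of the step functions on $\lceil n^{3/5}\rceil$ equal subintervals with values in $n^{-1}\mathbb Z\cap[-w,w]$. Then $\log|\mathcal T|\le Cn^{3/5}\ell$.

Since $\rho\sqrt\ell$ is constant, Gaussian union bounds show the following for large $C_3$. With probability tending to 1, $\|u\|_\infty\le w$ and some $\hat u\in\mathcal T$ satisfies $\|u-\hat u\|_\infty\le Cn^{-3/10}$. Off this event put $\hat u=0$. On it, Lemma 3 gives $d(u,\hat u)\le Cn^{-3/10}\ell^{5/2}$. This is $o(\alpha)$ uniformly in $N$, because $\alpha\ge cn^{-11/40}\ell^{-1/2}$.

Let $\mathcal N_i$ be the sets in (12), and put $i(N)=\lfloor\log_2(c_2N)\rfloor$. These indices are distinct for distinct $N$. For large $n$, Lemma 6 gives $E\,d(\hat u,\mathcal N_{i(N)})\ge c\,\alpha(N)$. Evaluating (12) at $\hat u$ and taking expectations, we obtain
$$E\max_{\mathcal T}\mathbb G\ge c\sum_N\sqrt N\,\alpha(N)\ge c\rho\,\varepsilon\ell\ge c\,\varepsilon\sqrt\ell .$$
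In (8), the first error term is bounded and the second is at most $Cn^{-1/60}\ell^4$. The result follows for $n\ge n_0(\varepsilon)$. ∎

## 5 APPLICATION: CONFIDENCE INTERVALS

In this section we ask when the smoothed price $V_n$ can be treated as an ordinary Monte Carlo average. Let $m$ depend on $n$.

**Corollary 1**

*a. If $m\log^4n=o(\sqrt n)$, then $\sqrt n\,(V_n-L_n(b))\to0$ in $L^1$.*

*b. If $m\ge n^{1/2+\varepsilon}$ for a fixed $\varepsilon>0$, then there is $c_\varepsilon>0$ such that $V_n-V\ge c_\varepsilon\sqrt{(\log n)/n}$ with probability tending to 1.*

*Proof.* The variable $V_n-L_n(b)$ is nonnegative and has mean $EV_n-V$, so part a follows from Theorem 1. Replacing one replication changes $V_n$ by at most $(H+H')/n$, where $H$ and $H'$ are the old and new envelopes. The Efron–Stein inequality therefore gives $\operatorname{Var}V_n\le C/n$. Part b follows from Theorem 2b and Chebyshev's inequality. ∎

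In the first case, estimating the thresholds has no first-order effect on the price. In the second, any interval centered at $V_n$ with width $O_P(n^{-1/2})$ contains the true price with probability tending to zero.

## 6 CONCLUSIONS

We have examined smoothing by conditioning for a lognormal American call with many equally spaced proportional dividends. Integrating out one normal variable gives the Monte Carlo rate up to a power of $\log n$, uniformly in the number of dividends. Once that number exceeds $n^{1/2+\varepsilon}$, no estimator that retains a fixed interval of increments attains the rate exactly. The case $\log n$ factors aside, the transition occurs at $m=\sqrt n$.

We have not determined the exact power of the logarithm for $V_n$; our bounds place it between $1/2$ and $4$. The lower bounds concern the globally maximized sample value. They do not cover the regret of the computed rule, prices re-estimated on fresh paths, or variance-reduction schemes that fall outside Definition 1.
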